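# Inductive Inference of Languages with Anomalies by Teams and in Prescribed Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tabe and Zeugmann proved that a single machine learns an indexed family from positive data with at most $a$ anomalies, in some suitable hypothesis space, if and only if $a$-tell-tales for the family can be uniformly enumerated. We extend this characterization to every prescribed hypothesis space, every team size and every positive success probability, for both bounded and finite numbers of anomalies. The new condition concerns chains of languages whose tell-tales all lie in the smallest member of the chain.

We also answer the three questions left open by Tabe and Zeugmann. First, absolute learning with $a$ anomalies is characterized: for every natural number $a$ it coincides with learning without anomalies. Second, the absolute anomaly hierarchy therefore collapses. Third, uniformly enumerable depth tell-tales do not suffice for team learning.

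Finally, we characterize learning by a single machine that may output unrestricted grammars. Passing from such grammars to hypotheses with uniformly decidable membership turns $a$ anomalies into exactly $2a$ in the worst case. For teams of two machines, no finite increase in anomalies or team size compensates for this passage.

## 1 Introduction

In Gold's [7] model of inductive inference, a learner reads the strings of an unknown language one after another and has to settle on a grammar for it. The learner is called an *inductive inference machine* (abbr. IIM), and the grammars available to it form its *hypothesis space*. For *indexed families*, i.e., sequences of languages with uniformly decidable membership, Angluin [1] showed that learning is possible exactly when certain finite subsets of the languages, the *tell-tales*, can be uniformly enumerated.

The model has been relaxed in several ways. The final grammar may misclassify some strings, called *anomalies* (cf. Blum and Blum [3], Case and Lynes [4]). The learner may be a *team* of which only some members have to succeed (cf. Smith [14]), or it may toss coins (cf. Pitt [12]).

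Our starting point is the main theorem of Tabe and Zeugmann [15], which extends Angluin's theorem to one IIM with anomalies (cf. Proposition 1 below). It applies when the hypothesis space is the family itself or may be chosen freely. It does not determine which other hypothesis spaces will do, and it does not cover teams. For teams without anomalies, Tabe and Zeugmann obtained a necessary condition in terms of *depth tell-tales*. They asked whether the uniform enumerability of these sets is sufficient. They also asked for a characterization of *absolute* learning with anomalies, where every hypothesis space containing good enough approximations must be usable, and whether absolute learning gains power with each further anomaly. We know of no published answer to these questions.

Later work went in several directions. Baliga, Case and Jain [2] characterized behaviourally correct learning of indexed families by tell-tales that need not be enumerable. Lange, Grieser and Zeugmann [9] gave tell-tale characterizations for further single-machine models with anomalies. Prescribed hypothesis spaces were studied for exact learning by Jain, Stephan and Ye [8]. Meyer showed that, without anomalies, a success probability above $1/(n+1)$ can be replaced by a team of $n$ machines (as reported in [15]; cf. also [10]).

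The closest recent result is due to Charikar, Pabbaraju and Tewari [5]. They characterize identification with lists of $n$ guesses by a condition that amounts to the existence of $(n-1)$-depth tell-tales, and they show that the classes so identified are the unions of $n$ identifiable classes. Their learners need not be computable, and anomalies are not allowed. Non-effective characterizations of approximate learning were given by Cipriani, Ritter and San Mauro [6] for one learner and correctness up to an equivalence relation, and by Mehrotra et al. [11] under bounds on the number of examples.

Our results are the following.

1. For every indexed family, hypothesis space, anomaly bound and team size $n$, one tell-tale condition is necessary and sufficient for learning by computable machines. The same condition characterizes learning with probability above $1/(n+1)$ (cf. Theorem 4). For prescribed hypothesis spaces this goes beyond [15] already when $n=1$.
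2. A family is learnable with $b+c$ anomalies in *every* hypothesis space that approximates it within $c$ if and only if it is learnable with $b$ anomalies (cf. Theorem 7). This settles both questions on absolute learning.
3. We characterize single IIMs that output unrestricted grammars, and we determine exactly which teams with decidable hypotheses can replace them (cf. Theorems 9 and 11).
4. There is a family with trivially enumerable depth tell-tales that no finite team learns with decidable hypotheses, even with finitely many anomalies (cf. Theorem 12).

Section 2 fixes the notation and quotes the results we use. Section 3 contains the characterization. Absolute learning is treated in Section 4, and unrestricted grammars and the counterexample in Section 5. Section 6 discusses what remains open.

## 2 Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. We identify strings with natural numbers, so a language is a subset of $\mathbb N$. We fix an injective recursive coding $\langle\cdot\rangle$ of finite tuples that has recursive range and in which a code is at least as large as each entry. For $A\subseteq\mathbb N$ we put $A^{(x)}=A\cap\{0,\dots,x\}$. The sign $\subset$ denotes proper inclusion.

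The expression $y\le *$ means that $y$ is finite. For $a\in\mathbb N\cup\{*\}$ we write $A=_aB$ if $|A\triangle B|\le a$.

A ***text*** for $L$ is an infinite sequence $t$ with range $L$, and $t_x$ is its initial segment of length $x+1$. The set of entries of a finite sequence $\sigma$ is $\sigma^+$. Concatenation is written $\sigma\cdot\tau$, and $\varepsilon$ is the empty sequence.

An ***indexed family*** is a sequence $\mathcal L=(L_j)_{j\in\mathbb N}$ of non-empty languages such that "$x\in L_j$" is decidable in $x$ and $j$. A ***hypothesis space*** $\mathcal G$ is a sequence of grammars whose languages $H_0,H_1,\dots$ form an indexed family. Every indexed family can serve as a hypothesis space. We put
$$\operatorname{dist}(L,\mathcal G)=\min_h|L\triangle H_h|\in\mathbb N\cup\{\infty\}.$$
For $c\in\mathbb N\cup\{*\}$, the space $\mathcal G$ is ***$c$-admissible*** for $\mathcal L$ if $\operatorname{dist}(L_j,\mathcal G)\le c$ for all $j$.

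Let $(W_e)_{e\in\mathbb N}$ be a standard numbering of the recursively enumerable (abbr. r.e.) sets, and let $K$ be the halting problem. A function $f$ is ***limiting recursive*** if $f(j)=\lim_xf^x(j)$ for a recursive function $(j,x)\mapsto f^x(j)$. By Shoenfield's [13] limit lemma, this holds iff $f$ is computable with oracle $K$.

A ***sample family*** for $\mathcal L$ is a uniformly r.e. sequence of finite sets $Q_j\subseteq L_j$. By $Q_j^x$ we denote the part of $Q_j$ enumerated within $x$ steps. We shall use the following observation.

> (S) If complete lists of finite sets $P_j\subseteq L_j$ are computable from $j$ with oracle $K$, then there is a sample family with $P_j\subseteq Q_j$ for all $j$.

Indeed, let $Q_j$ consist of those elements of $L_j$ that occur in some recursive approximation to the list of $P_j$. This set is finite because the approximations converge.

An ***IIM*** is a recursive map from finite sequences to $\mathbb N$. Totality is no restriction, since on input $\sigma$ one may run a given machine for $|\sigma|$ steps and return its latest hypothesis, or $0$ if there is none. A ***probabilistic IIM*** also reads an infinite sequence $\omega$ of fair coin tosses. By the same device, we assume that its output $M^\omega(\sigma)$ is always defined and depends on the first $|\sigma|$ tosses only.

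**Definition 1. (cf. [4, 7, 12, 14, 15])** *Let $a\in\mathbb N\cup\{*\}$ and $1\le m\le k$. An IIM $M$ **$a$-succeeds** on a text $t$ for $L$ with respect to $\mathcal G$ if $(M(t_x))_{x\in\mathbb N}$ converges to an $h$ with $H_h=_aL$.*

*An **$(m,k)$-team $a$-infers** $\mathcal L$ with respect to $\mathcal G$ if it consists of $k$ IIMs and, on every text for every $L_j$, at least $m$ of them $a$-succeed. A probabilistic IIM **$a$-infers $\mathcal L$ above $p$** with respect to $\mathcal G$ if, on every such text, it $a$-succeeds with probability greater than $p$.*

We write $(m,k)CLIM^a$ for the collection of indexed families that some $(m,k)$-team $a$-infers with respect to some hypothesis space. In $(m,k)PLIM^a$ (***proper*** learning) the space has to be $\mathcal L$ itself. In $(m,k)ALIM^a$ (***absolute*** learning) there has to be a successful team for every $a$-admissible space. The prefix $(1,1)$ is omitted. Since all learning is from text, we also omit the suffix *TXT* used in [15].

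Our necessity proof works for a more liberal kind of learner. It need not converge, and it has to cope with recursive texts only.

**Definition 2.** *A **weighted IIM** $\mu$ computes from each finite sequence $\sigma$ the table of a probability distribution on $\mathbb N$ with finite support and rational weights. The weight of a set $F$ is denoted by $\mu(\sigma,F)$.*

*We say that $\mu$ **$a$-infers $\mathcal L$ above $p$** with respect to $\mathcal G$ if, for every $j$ and every recursive text $t$ for $L_j$, there is a finite set $F$ such that $H_h=_aL_j$ for all $h\in F$ and $\mu(t_x,F)>p$ for all but finitely many $x$.*

**Definition 3. (Tabe and Zeugmann [15])** *Let $Q\subseteq L_j$ be finite. Then $Q$ is an **$a$-tell-tale** for $L_j$ if $Q\subseteq L_k\subseteq L_j$ always implies $L_k=_aL_j$. A **$0$-depth tell-tale** is a $0$-tell-tale. For $n\ge1$, the set $Q$ is an **$n$-depth tell-tale** for $L_j$ if every $L_k$ with $Q\subseteq L_k\subset L_j$ has an $(n-1)$-depth tell-tale.*

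The theorem to be extended reads as follows.

**Proposition 1. (Tabe and Zeugmann [15])** *For $a\in\mathbb N\cup\{*\}$ and an indexed family $\mathcal L$, the following are equivalent: (i) $a$-tell-tales for the languages $L_j$ can be enumerated uniformly in $j$; (ii) $\mathcal L\in PLIM^a$; (iii) $\mathcal L\in CLIM^a$.*

In Section 5 we also need the classical locking sequence lemma.

**Proposition 2. (Blum and Blum [3])** *If an IIM $M$ converges on every text for a non-empty language $L$, then there is a $\sigma$ with $\sigma^+\subseteq L$ such that $M(\sigma\cdot\tau)=M(\sigma)$ whenever $\tau^+\subseteq L$.*

## 3 Inferability with Anomalies by a Team of IIMs from Text

A depth tell-tale only asserts that suitable further tell-tales exist, and gives a machine no way to find them. We therefore attach one set and one number to each index, and impose a joint condition on all of them.

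**Definition 4.** *Let $(Q_j)$ be a sample family for $\mathcal L$. An **$n$-chain** is a sequence $(j_0,\dots,j_n)$ of indices with*
$$L_{j_0}\supseteq L_{j_1}\supseteq\dots\supseteq L_{j_n}\supseteq Q_{j_0}\cup\dots\cup Q_{j_n}.$$
*Its **gaps** are the values $g_i=|L_{j_i}\setminus L_{j_{i+1}}|\in\mathbb N\cup\{\infty\}$ for $i<n$.*

Every non-empty subsequence of a chain is again a chain.

**Definition 5.** *A **system** for $\mathcal L$ consists of a sample family $(Q_j)$ and a limiting recursive sequence $(r_j)$ of natural numbers. Let $n\in\mathbb N^+$ and $a\in\mathbb N\cup\{*\}$, and put*
$$\rho(j,k)=\begin{cases}r_j,&\text{if }a\in\mathbb N,\\ r_k,&\text{if }a=*.\end{cases}$$
*The system is an **$(n,a)$-system with respect to $\mathcal G$** if*

(1) *$\operatorname{dist}(L_j,\mathcal G)+r_j\le a$ for all $j$, and*

(2) *every $n$-chain $(j_0,\dots,j_n)$ satisfies $g_i\le\rho(j_i,j_{i+1})$ for some $i<n$.*

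For $n=1$ and $a\in\mathbb N$, Condition (2) says that $Q_j$ is an $r_j$-tell-tale. Condition (1) then divides the $a$ anomalies between the imprecision of the hypothesis space and the imprecision of the tell-tale. For $a=*$, Condition (1) just says that $\mathcal G$ is $*$-admissible, and the bound on a gap is attached to the smaller language. Theorem 12 will show that this bound cannot be replaced by mere finiteness of the gap.

We first prove sufficiency. The descent through least candidates extends Angluin's [1] learner. A non-effective descent of this kind, without anomalies, is used in [5].

**Theorem 1.** *If $\mathcal L$ has an $(n,a)$-system with respect to $\mathcal G$, then some $(1,n)$-team $a$-infers $\mathcal L$ with respect to $\mathcal G$.*

*Proof.* Given $j$, search for an index $h$ and a finite set $D$ with $|D|+r_j\le a$ and $H_h\triangle L_j=D$. The oracle $K$ decides these conditions, and the search ends by Condition (1). Hence there is a limiting recursive $f$ with
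$$|H_{f(j)}\triangle L_j|+r_j\le a\qquad\text{for all }j.\tag{I}$$
Let $f^x$ and $\rho^x$ be recursive approximations to $f$ and $\rho$. For $i<n$ we define the following machine.

**IIM $M_i$:** "Given $t_x$, carry out the following stage.

*Stage $x$:* Call $j\le x$ an *$x$-candidate* if $Q_j^x\subseteq t_x^+\subseteq L_j$. Say that $k$ is *$x$-below* $j$ if $L_k^{(x)}\subseteq L_j$ and $|L_j^{(x)}\setminus L_k|>\rho^x(j,k)$. Let $j_0^x$ be the least $x$-candidate. For $l<i$, let $j_{l+1}^x$ be the least $x$-candidate that is $x$-below $j_l^x$. If all these indices exist, output $f^x(j_i^x)$. Otherwise output $0$."

Let $t$ be a text for $L=L_z$. Call $j$ a *candidate* if $Q_j\subseteq L\subseteq L_j$. Say that $k$ is *below* $j$ if $L_k\subseteq L_j$ and $|L_j\setminus L_k|>\rho(j,k)$. For fixed $j$ and $k$, each of these notions agrees with its Stage $x$ version for all large $x$.

The index $z$ is a candidate. Let $j_0$ be the least candidate, and let $j_{l+1}$ be the least candidate below $j_l$, as long as there is one. Only finitely many indices are smaller than $j_l$. Hence induction on $l<n$ shows that, if $j_l$ exists, then $j_l^x=j_l$ for all large $x$.

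If $j_n$ existed, then $(j_0,\dots,j_n)$ would be an $n$-chain, because $Q_{j_l}\subseteq L\subseteq L_{j_n}$ for all $l\le n$. This chain would violate Condition (2). So the descent ends at some $j_i$ with $i<n$, and $M_i$ converges to $f(j_i)$.

The candidate $z$ satisfies $L_z\subseteq L_{j_i}$ but is not below $j_i$. Thus $|L_{j_i}\setminus L|\le\rho(j_i,z)$, and
$$|H_{f(j_i)}\triangle L|\le|H_{f(j_i)}\triangle L_{j_i}|+\rho(j_i,z).$$
By (I), the right-hand side is at most $a$ if $a\in\mathbb N$, and it is finite if $a=*$. Hence $M_i$ $a$-succeeds on $t$. □

The successful member depends on $L$ only and not on the text. So the languages of $\mathcal L$ split into $n$ classes, each learned by one computable machine.

For the converse we adapt the locking argument of Blum and Blum to weights.

**Lemma 2.** *Let $p>0$ be rational, and let a weighted IIM $\mu$ $a$-infer $\mathcal L$ above $p$ with respect to $\mathcal G$. Given $j$ and $\sigma$ with $\sigma^+\subseteq L_j$, one can compute with oracle $K$ an extension $\sigma[j]$ of $\sigma$, a finite set $F(\sigma,j)$, and complete lists of the sets $H_h\triangle L_j$ for $h\in F(\sigma,j)$, such that*

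(1) *$\sigma[j]^+\subseteq L_j$,*

(2) *$H_h=_aL_j$ for all $h\in F(\sigma,j)$, and*

(3) *$\mu(\sigma[j]\cdot\tau,F(\sigma,j))>p$ for every finite, possibly empty, $\tau$ with $\tau^+\subseteq L_j$.*

*Proof.* Suppose an extension, a finite set and finite lists are proposed. The statement that the lists are correct and that (1)–(3) hold is a universal statement over a decidable predicate, so $K$ decides it. It therefore suffices to show that an extension and a finite set satisfying (1)–(3) exist. Assume they do not.

Put $a_s=a$ if $a\in\mathbb N$, and $a_s=s$ if $a=*$. Define
$$E_s=\{h\le s:|H_h\triangle L_j|\le a_s\},\qquad E_{s,y}=\{h\le s:|(H_h\triangle L_j)^{(y)}|\le a_s\}.$$
The set $E_{s,y}$ is computable from $s$ and $y$. It contains $E_s$, and it equals $E_s$ for all large $y$.

Let $w_0,w_1,\dots$ be a recursive text for $L_j$, and put $\sigma_0=\sigma$. Given $\sigma_s$, search for $\tau_s$ and $y$ with
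$$\tau_s^+\subseteq L_j\qquad\text{and}\qquad\mu(\sigma_s\cdot\tau_s,E_{s,y})\le p.$$
The search ends, because $\sigma_s$ and $E_s$ satisfy (1) and (2) and must therefore violate (3). Put $\sigma_{s+1}=\sigma_s\cdot\tau_s\cdot w_s$.

The sequences $\sigma_s$ converge to a recursive text $t$ for $L_j$. Let $F$ be the finite set that Definition 2 provides for $t$. For all large $s$ we have $F\subseteq E_s$, and hence $\mu(\sigma_s\cdot\tau_s,F)\le p$. These are arbitrarily long initial segments of $t$, which contradicts the choice of $F$. □

A chain only tells us that the *contents* of several locking sequences lie in its last language. To exploit it we need one sequence that locks for all its languages at once. We achieve this by locking $L_j$ after every relevant sequence produced for smaller indices, and by forcing the indices of a strictly descending chain to increase.

**Theorem 3.** *If a weighted IIM $\mu$ $a$-infers $\mathcal L$ above $1/(n+1)$ with respect to $\mathcal G$, then $\mathcal L$ has an $(n,a)$-system with respect to $\mathcal G$.*

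*Proof.* Apply Lemma 2 with $p=1/(n+1)$. Starting with $S_0=\{\varepsilon\}$, define the finite sets
$$U_j=\{\sigma\in S_j:\sigma^+\subseteq L_j\},\qquad S_{j+1}=S_j\cup\{\sigma[j]:\sigma\in U_j\},\qquad F_j=\bigcup_{\sigma\in U_j}F(\sigma,j).$$
We have $\varepsilon\in U_j$, and $F(\varepsilon,j)$ receives positive weight, so $F_j\ne\emptyset$. Let $P_j\subseteq L_j$ be the union of

(a) the sets $\sigma[j]^+$ for $\sigma\in U_j$,

(b) the sets $L_j\setminus H_h$ for $h\in F_j$, and

(c) the set $\{\min(L_j\setminus L_k):k<j,\ L_j\not\subseteq L_k\}$.

Furthermore, put
$$r_j=\begin{cases}a-\min_{h\in F_j}|H_h\triangle L_j|,&\text{if }a\in\mathbb N,\\ \max_{h\in F_j}|H_h\triangle L_j|,&\text{if }a=*.\end{cases}$$
All these objects are finite and computable from $j$ with oracle $K$. By (S) there is a sample family with $P_j\subseteq Q_j$. We thus have a system, and it satisfies Condition (1) of Definition 5 by the choice of $r_j$.

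To verify Condition (2), let $(j_0,\dots,j_n)$ be an $n$-chain. If some gap is $0$, there is nothing to prove. So assume that all gaps are positive.

*Claim 1.* $j_0<j_1<\dots<j_n$.

Let $i<n$. Since $L_{j_i}\not\subseteq L_{j_{i+1}}$, we have $j_i\ne j_{i+1}$. If $j_{i+1}<j_i$, then by (c) the set $Q_{j_i}$ has an element outside $L_{j_{i+1}}$. This is impossible, since $Q_{j_i}\subseteq L_{j_n}\subseteq L_{j_{i+1}}$.

*Claim 2.* There are $i<k\le n$ with $F_{j_i}\cap F_{j_k}\neq\emptyset$.

Put $\sigma_0=\varepsilon$ and $\sigma_{i+1}=\sigma_i[j_i]$ for $i\le n$. We check inductively that $\sigma_i\in U_{j_i}$, so that these sequences are defined. This is clear for $i=0$. If $\sigma_i\in U_{j_i}$, then $\sigma_{i+1}\in S_{j_i+1}$, and (a) gives $\sigma_{i+1}^+\subseteq Q_{j_i}\subseteq L_{j_n}$. For $i<n$, Claim 1 now yields $\sigma_{i+1}\in U_{j_{i+1}}$.

The sequence $\sigma_{n+1}$ extends every $\sigma_i[j_i]$. Its entries lie in $L_{j_n}$ and hence in every $L_{j_i}$. By Lemma 2,
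$$\mu(\sigma_{n+1},F(\sigma_i,j_i))>\frac1{n+1}\qquad\text{for }i=0,\dots,n.$$
The total weight is $1$, so two of these $n+1$ sets intersect. This proves Claim 2.

Choose $h\in F_{j_i}\cap F_{j_k}$, and write $H=H_h$, $A=L_{j_i}$ and $B=L_{j_k}$. By (b),
$$A\setminus H\subseteq Q_{j_i}\subseteq B\subseteq A.$$
It follows that $B\setminus H=A\setminus H$ and $A\setminus B\subseteq H$. In particular, $H\setminus B$ is the disjoint union of $H\setminus A$ and $A\setminus B$. Therefore
$$|H\triangle B|=|H\triangle A|+|A\setminus B|.\tag{II}$$

*Case 1.* $a\in\mathbb N$. Since $H=_aB$, equation (II) gives
$$g_i\le|A\setminus B|\le a-|H\triangle A|\le r_{j_i}=\rho(j_i,j_{i+1}).$$

*Case 2.* $a=*$. Now (II) gives
$$g_{k-1}\le|A\setminus B|\le|H\triangle B|\le r_{j_k}=\rho(j_{k-1},j_k).$$

In both cases Condition (2) holds. □

We arrive at our main result.

**Theorem 4.** *Let $\mathcal L$ be an indexed family, let $\mathcal G$ be any hypothesis space, let $a\in\mathbb N\cup\{*\}$, and let $n\in\mathbb N^+$. The following statements, all taken with respect to $\mathcal G$, are equivalent.*

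(i) *$\mathcal L$ has an $(n,a)$-system.*

(ii) *Some $(1,n)$-team $a$-infers $\mathcal L$.*

(iii) *Some $(m,k)$-team with $m/k>1/(n+1)$ $a$-infers $\mathcal L$.*

(iv) *Some probabilistic IIM $a$-infers $\mathcal L$ above $1/(n+1)$.*

(v) *Some weighted IIM $a$-infers $\mathcal L$ above $1/(n+1)$.*

*Proof.* Theorem 1 gives (i)→(ii), the implication (ii)→(iii) is trivial, and Theorem 3 gives (v)→(i).

For (iii)→(iv), toss blocks of $k$ coins until a block represents a number below $k$, and output $0$ meanwhile. Then simulate the team member with that number. Each member is chosen with probability $1/k$, so the success probability on each text is at least $m/k$.

For (iv)→(v), let $M$ be the probabilistic IIM and put $\mu(\sigma,F)=\Pr_\omega[M^\omega(\sigma)\in F]$. This is a weighted IIM. Fix a text $t$ for $L_j$, and let $F^s=\{h\le s:H_h=_aL_j\}$. The events "$M^\omega(t_x)\in F^s$ for all $x\ge s$" increase with $s$, and their union contains the event that $M$ $a$-succeeds on $t$. So one of them has probability greater than $1/(n+1)$, and the corresponding $F^s$ is as required in Definition 2. □

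When the hypothesis space may be chosen, the condition simplifies.

**Corollary 5.** *Let $a\in\mathbb N\cup\{*\}$, $1\le m\le k$ and $n=\lfloor k/m\rfloor$. Then*
$$(m,k)CLIM^a=(m,k)PLIM^a=(1,n)PLIM^a.$$
*For $a\in\mathbb N$, an indexed family belongs to this collection iff it has a sample family for which every $n$-chain has a gap of at most $a$.*

*Proof.* We have $m/k>1/(n+1)$. Since $\operatorname{dist}(L_j,\mathcal L)=0$, an $(n,a)$-system with respect to any $\mathcal G$ is also one with respect to $\mathcal L$. Theorem 4 therefore gives $(m,k)CLIM^a\subseteq(1,n)PLIM^a$. Taking $m$ copies of each member of a $(1,n)$-team and $k-mn$ arbitrary machines gives $(1,n)PLIM^a\subseteq(m,k)PLIM^a$. The inclusion $(m,k)PLIM^a\subseteq(m,k)CLIM^a$ holds by definition.

If $a\in\mathbb N$ and $\mathcal G=\mathcal L$, then every $r_j$ in an $(n,a)$-system may be raised to $a$. This yields the last assertion. □

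For $n=1$ and $a\in\mathbb N$, Corollary 5 is Proposition 1. For $a=*$, the sets of a $(1,*)$-system are $*$-tell-tales, so their enumerability is recovered as well.

Next we determine the exchange rate between anomalies and team members. The formula is the one familiar from function learning (cf. Smith [14]). For indexed families, the case $n=1$, $b=0$ is due to Tabe and Zeugmann [15].

**Corollary 6.** *Let $a,b\in\mathbb N$ and $m,n\in\mathbb N^+$. Then $(1,n)PLIM^a\subseteq(1,m)PLIM^b$ iff $m\ge n\lceil(a+1)/(b+1)\rceil$.*

*Proof.* Put $q=\lceil(a+1)/(b+1)\rceil$. We use Corollary 5 throughout.

Let $m\ge nq$. If all gaps of an $m$-chain $(j_0,\dots,j_m)$ exceed $b$, then all gaps of the $n$-chain $(j_0,j_q,\dots,j_{nq})$ are at least $q(b+1)>a$. So a sample family witnessing $(1,n)PLIM^a$ also witnesses $(1,m)PLIM^b$.

Let $m<nq$. Put $A=\{i(a+b+1)+d:i<n,\ d\le a\}$, and let $\mathcal L$ enumerate all sets $\mathbb N\setminus D$ with $|D|\in A$. Among any $n+1$ members of $A$, two differ by at most $a$. Hence the empty sets witness $\mathcal L\in(1,n)PLIM^a$.

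On the other hand, $A$ contains the $nq$ numbers $i(a+b+1)+l(b+1)$ with $i<n$ and $l<q$, and any two of them differ by more than $b$. Choose $c_0<\dots<c_m$ among them, and let $(Q_j)$ be any sample family. Start with an $L_{j_0}$ that omits $c_0$ numbers. Obtain $L_{j_{i+1}}$ from $L_{j_i}$ by deleting $c_{i+1}-c_i$ elements outside $Q_{j_0}\cup\dots\cup Q_{j_i}$. The result is an $m$-chain all of whose gaps exceed $b$. Thus $\mathcal L\notin(1,m)PLIM^b$. □

## 4 Absolute Inferability with Anomalies from Text

Tabe and Zeugmann [15] showed that a family in $CLIM^a$ can be learned with $2a$ anomalies in every $a$-admissible hypothesis space. The next theorem replaces this bound by an equivalence that holds for each individual family and for all team sizes.

**Theorem 7.** *Let $b,c\in\mathbb N$ and $n\in\mathbb N^+$. For every indexed family $\mathcal L$, the following are equivalent.*

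(i) *For every $c$-admissible hypothesis space $\mathcal G$, some $(1,n)$-team $(b+c)$-infers $\mathcal L$ with respect to $\mathcal G$.*

(ii) *$\mathcal L\in(1,n)PLIM^b$.*

*Proof.* Assume (ii). Take the sample family from Corollary 5 and put $r_j=b$. This is an $(n,b+c)$-system with respect to every $c$-admissible space, so (i) follows from Theorem 1.

Assume (i). For $c=0$ take $\mathcal G=\mathcal L$. So let $c\ge1$ and $I=\{0,\dots,c-1\}$. For each $Z\subseteq I$, let $\mathcal G^Z$ consist of the non-empty subsets of $I$ and of the languages
$$L_j^Z=(L_j\setminus I)\cup(I\setminus Z)\qquad\text{with }L_j\not\subseteq I.$$
To present $\mathcal G^Z$ as an indexed family, first list the non-empty subsets of $I$. Then, for each pair $(j,x)$, list $L_j^Z$ if $x\in L_j\setminus I$, and list $I$ otherwise. The space is $c$-admissible: either $L_j\subseteq I$ occurs in it, or $L_j^Z$ occurs in it and differs from $L_j$ only inside $I$.

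*Claim.* If $L_j\cap I=Z$ and $|L_j|\ge2c$, then $\operatorname{dist}(L_j,\mathcal G^Z)\ge c$.

Indeed, every $L_k^Z$ differs from $L_j$ at all $c$ points of $I$. Moreover, $L_j$ has at least $c$ elements outside $I$, and every subset of $I$ misses them.

By (i) and Theorem 4, for each of the finitely many $Z$ there is an $(n,b+c)$-system $(Q_j^Z),(r_j^Z)$ with respect to $\mathcal G^Z$. Let $T_j$ consist of the $2c$ smallest elements of $L_j$, or of all its elements if there are fewer. Put $Z(j)=L_j\cap I$, and note that $Z(j)\subseteq T_j$. Then
$$Q_j=Q_j^{Z(j)}\cup T_j$$
defines a sample family.

Let $(j_0,\dots,j_n)$ be an $n$-chain for $(Q_j)$. For each $i$ we have $Z(j_i)\subseteq L_{j_n}\subseteq L_{j_i}$, so all the sets $Z(j_i)$ equal $Z=Z(j_n)$. Hence the sequence is also an $n$-chain for $(Q_j^Z)$, and for some $i<n$,
$$g_i\le r^Z_{j_i}\le b+c-\operatorname{dist}(L_{j_i},\mathcal G^Z).$$
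If $|L_{j_i}|\ge2c$, the claim gives $g_i\le b$. Otherwise $L_{j_i}=T_{j_i}\subseteq L_{j_n}$, and $g_i=0$. Now (ii) follows from Corollary 5. □

**Corollary 8.** *Let $n\in\mathbb N^+$. Then $(1,n)ALIM^a=(1,n)PLIM^0$ for all $a\in\mathbb N$, and $(1,n)ALIM^*=(1,n)PLIM^*$.*

*Proof.* The first equality is Theorem 7 with $b=0$ and $c=a$. For the second, note that the $(n,*)$-systems are the same for all $*$-admissible spaces, including $\mathcal L$, and apply Theorem 4. □

Thus, for $a\in\mathbb N$, a family lies in $ALIM^a$ iff ordinary tell-tales for it can be uniformly enumerated. In particular, $ALIM^a=ALIM^{a+1}$. Figure 1 collects the relations, whose strictness follows from Corollary 6.

$$\begin{array}{ccccccc}
(1,n)ALIM^0&=&(1,n)ALIM^1&=&\cdots&\subset&(1,n)ALIM^*\\
\|&&\cap&&&&\|\\
(1,n)PLIM^0&\subset&(1,n)PLIM^1&\subset&\cdots&\subset&(1,n)PLIM^*\\
\|&&\|&&&&\|\\
(1,n)CLIM^0&\subset&(1,n)CLIM^1&\subset&\cdots&\subset&(1,n)CLIM^*
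\end{array}$$

Figure 1: Anomalies and hypothesis spaces for a fixed team size $n$

## 5 Inferability with Unrestricted Grammars from Text

So far, membership in the hypotheses has been uniformly decidable. In the model of Case and Lynes [4], a learner may output arbitrary grammars. We write $(m,k)EX^a$ for the collection of indexed families that an $(m,k)$-team $a$-infers when $H_h$ is replaced by $W_h$ in Definition 1. Clearly $(m,k)CLIM^a\subseteq(m,k)EX^a$.

For one machine, the characterization compares the sublanguages of $L_j$ with an r.e. subset of $L_j$ instead of $L_j$ itself.

**Theorem 9.** *Let $a\in\mathbb N\cup\{*\}$. An indexed family $\mathcal L$ belongs to $EX^a$ iff there are a sample family $(Q_j)$ and uniformly r.e. sets $V_j\subseteq L_j$ such that $Q_j\subseteq L_k\subseteq L_j$ always implies $V_j=_aL_k$.*

*Proof.* Suppose such sets are given. On input $t_x$, find the least $x$-candidate $j$ as in Theorem 1 and output a fixed r.e. index of $V_j$. If there is no $x$-candidate, output $0$. On a text for $L_k$, this machine converges to an index of some $V_j$ with $Q_j\subseteq L_k\subseteq L_j$, as required.

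Conversely, let $M$ witness $\mathcal L\in EX^a$. With oracle $K$ we can find for each $j$ a sequence $\sigma_j$ as in Proposition 2 for $L_j$. Put $e(j)=M(\sigma_j)$. If $\sigma_j^+\subseteq L_k\subseteq L_j$, then $M$ converges to $e(j)$ on any text for $L_k$ that begins with $\sigma_j$. Hence $W_{e(j)}=_aL_k$.

Let $e^x(j)$ be a recursive approximation to $e(j)$, and let $y_j$ be the least $y$ such that $e^x(j)=e(j)$ for all $x\ge y$. The number $y_j$ is computable with oracle $K$. The relation $x<y_j$ is r.e., since it holds iff $e^s(j)\ne e^{s+1}(j)$ for some $s\ge x$. Thus the sets
$$V_j=\{x\in L_j:\ x<y_j\ \text{ or }\ x\in W_{e^x(j)}\}$$
are uniformly r.e. By (S), choose a sample family such that $Q_j$ contains $\sigma_j^+$ and all elements of $L_j$ below $y_j$.

Let $Q_j\subseteq L_k\subseteq L_j$. The sets $V_j$ and $L_k$ agree outside $L_j$, and they agree below $y_j$. At all remaining points $V_j$ agrees with $W_{e(j)}$. So $V_j\triangle L_k\subseteq W_{e(j)}\triangle L_k$, and $V_j=_aL_k$. □

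The remaining two theorems rest on one construction. It iterates the idea of diagonalizing against enumerations of tell-tales, which goes back to Angluin [1].

Enumerate each $W_e$ without repetitions, with at most one element entering in each step $s\ge1$. The sets
$$C_{e,u}=\{0\}\cup\{s\ge1:\text{a number of the form }\langle u,y\rangle\text{ enters }W_e\text{ in step }s\}$$
are uniformly recursive.

A ***node*** is a tuple $u=(e,\ell,v_1,\dots,v_k)$ of natural numbers with $0\le k\le\ell$, identified with its code. Its ***column*** is $(e,\ell)$ and its ***level*** is $k$. For $i\le k$ let $u|i=(e,\ell,v_1,\dots,v_i)$. Put
$$C_u=C_{e,u}\qquad\text{and}\qquad\operatorname{pos}(u)=\sum_{i=1}^k(v_i+1).$$
For every $x$, a column has only finitely many nodes with $\operatorname{pos}(u)\le x$, and they can be listed effectively.

The node $u$ is ***true*** if, for $i=1,\dots,k$, the set $C_{u|(i-1)}$ is finite with maximum $v_i$. Otherwise it is ***false***. The false nodes form an infinite r.e. set, and we fix a recursive enumeration of it without repetitions. The true nodes of a column form a path $u_0,\dots,u_\lambda$, where $u_i=u_\lambda|i$ and $\lambda\le\ell$. Moreover, $\lambda<\ell$ holds only if $C_{u_\lambda}$ is infinite.

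To each node of positive level we assign a ***block*** $B_u$. In the ***thin*** version of the construction, $B_u=\{\operatorname{pos}(u)\}$. In the ***thick*** version, $B_u=\{\operatorname{pos}(u)+s:s\in C_u\}$. In either version, define
$$L_u=\{\langle0,e,\ell,x\rangle:x\notin B_{u|1}\cup\dots\cup B_{u|k}\}\ \cup\ \{\langle1,u,s\rangle:u\text{ is the }s\text{-th false node}\}.$$
Membership is uniformly decidable, and $\langle0,e,\ell,0\rangle\in L_u$. So every infinite recursive set of nodes yields an indexed family, and we use the nodes as its indices. A false node $u$ has exactly one element $\langle1,u,s\rangle$, its ***flag***, which lies in no $L_w$ with $w\ne u$. True nodes have no flag.

The true path $u_0,\dots,u_\lambda$ of a column $(e,\ell)$ has two properties that we shall use.

(A) For $1\le i\le\lambda$, the least element of $B_{u_i}$ is $\operatorname{pos}(u_i)$. If also $i<\lambda$, then all its elements are smaller than $\operatorname{pos}(u_{i+1})=\operatorname{pos}(u_i)+\max C_{u_i}+1$. Hence the blocks along the path are disjoint, and only the last one can be infinite. For $0\le i<\lambda$ we have $L_{u_{i+1}}\subset L_{u_i}$ and $|L_{u_i}\setminus L_{u_{i+1}}|=|B_{u_{i+1}}|$.

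(B) An r.e. index of $L_{u_{\min(d,\lambda)}}$ can be computed from $e$, $\ell$ and $d$. Indeed, $\langle0,e,\ell,x\rangle$ lies in this language iff every node $u$ of the column with level in $\{1,\dots,d\}$ and with $x\in B_u$ is false. There are finitely many such nodes, they can be listed, and being false is an r.e. property.

**Lemma 10.** *Let $\mathcal L$ be the thin or thick family on a recursive set of nodes that includes all columns $(e,\ell)$ for some fixed $\ell$. For every system $(Q_u),(r_u)$ for $\mathcal L$, there is an $e$ such that the true path of column $(e,\ell)$ reaches level $\ell$, is an $\ell$-chain, and satisfies $|C_{u_i}|>r_{u_i}$ for all $i\le\ell$.*

*Proof.* Put $q(u)=\max(Q_u\cup\{r_u\})$ for the nodes of $\mathcal L$, and $q(u)=0$ for all other numbers. Since the sets $Q_u$ are finite and uniformly r.e., $q$ is limiting recursive. Choose $e$ with
$$W_e=\{\langle u,y\rangle:y<q^x(u)\text{ for some }x\}.$$
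For every $u$, the set $C_{e,u}$ is then finite and has more than $q(u)$ elements. In particular, $\max C_{e,u}\ge q(u)$. So the true path $u_0,\dots,u_\ell$ of column $(e,\ell)$ reaches level $\ell$, and $|C_{u_i}|>r_{u_i}$.

It remains to show $Q_{u_i}\subseteq L_{u_\ell}$ for $i<\ell$. An element of $Q_{u_i}$ has the form $\langle0,e,\ell,x\rangle$, where $x$ lies in none of $B_{u_1},\dots,B_{u_i}$. Also
$$x\le q(u_i)\le\max C_{u_i}<\operatorname{pos}(u_{i+1}),$$
so $x$ lies in none of the later blocks. Hence the element belongs to $L_{u_\ell}$. □

The passage from $a$ to $2a$ by the triangle inequality is familiar from Baliga, Case and Jain [2]. The point of the next theorem is that this loss cannot be avoided.

**Theorem 11.** *Let $a,b\in\mathbb N$ and $n\in\mathbb N^+$. Then $EX^a\subseteq(1,n)CLIM^b$ iff $n(b+1)>2a$. In particular, for $a\ge1$,*
$$EX^a\subseteq PLIM^{2a}\qquad\text{and}\qquad EX^a\not\subseteq CLIM^{2a-1}.$$

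*Proof.* In Theorem 9, the inclusions $Q_j\subseteq L_k\subseteq L_j$ give both $V_j=_aL_k$ and $V_j=_aL_j$. So $Q_j$ is a $2a$-tell-tale, and $EX^a\subseteq PLIM^{2a}$. If $n(b+1)>2a$, then Corollary 6 gives $PLIM^{2a}\subseteq(1,n)PLIM^b$.

Now let $n(b+1)\le2a$, and let $\mathcal L$ be the thin family on the nodes with $\ell=2a$. Consider the following machine.

**IIM $M$:** "If the data contain the flag of a node $u$, output a fixed r.e. index of $L_u$. Otherwise read the column from the first datum and output the index given by (B) for $d=a$."

This machine learns the languages of false nodes exactly. On a text for the language of a true node $u_i$, its final hypothesis has $|i-\min(a,\lambda)|$ anomalies, by (A). Since $i\le\lambda\le2a$, this number is at most $a$. Thus $\mathcal L\in EX^a$.

Let $(Q_u)$ be any sample family for $\mathcal L$. Lemma 10, applied with $r_u=0$, gives a $2a$-chain $(u_0,\dots,u_{2a})$, and by (A) all its gaps equal $1$. Its subsequence $(u_0,u_{b+1},\dots,u_{n(b+1)})$ is an $n$-chain with all gaps equal to $b+1$. By Corollary 5, $\mathcal L\notin(1,n)CLIM^b$. □

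For two machines there is no comparable bound. The same example shows that two natural simplifications of Definition 5 fail.

**Theorem 12.** *There is an indexed family $\mathcal L$ with the following properties.*

(1) *Every language of $\mathcal L$ has a $0$-tell-tale. Consequently, for every $n\ge1$, each of its finite subsets is an $n$-depth tell-tale for it.*

(2) *$\mathcal L$ has a sample family for which every $2$-chain has a finite gap.*

(3) *$\mathcal L\in(1,2)EX^0$.*

(4) *$\mathcal L\notin(1,n)CLIM^*$ for every $n\in\mathbb N^+$.*

*Proof.* Let $\mathcal L$ be the thick family on all nodes.

(1) Suppose $L_w\subset L_u$. Then $w$ lies in the column of $u$. It is true, since a flag of $w$ would not belong to $L_u$. So $L_u$ has only finitely many proper sublanguages in $\mathcal L$. Choosing one element of $L_u$ outside each of them gives a $0$-tell-tale. The second assertion follows from Definition 3 by induction on $n$.

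(2) Let $Q_u$ consist of the flag of $u$ if $u$ is false, and let it be empty otherwise. If a chain contains a false node, then its flag lies in all languages of the chain. All nodes of the chain then coincide, and the gaps are $0$. Otherwise the chain runs along one true path with non-decreasing levels. By (A), an infinite gap requires a step from a level below $\lambda$ to level $\lambda$. Such a step occurs at most once.

(3) The first member of the team is the machine $M$ from Theorem 11, with $d=\ell$ in column $(e,\ell)$. It learns exactly the languages of the false nodes and of the last node $u_\lambda$ of each true path. The second member is defined as follows.

**IIM $M'$:** "Given $t_x$, read the column $(e,\ell)$ from the first datum. Consider the nodes $u$ of this column that have positive level, satisfy $\operatorname{pos}(u)\le x$ and $\langle0,e,\ell,\operatorname{pos}(u)\rangle\in t_x^+$, and are not among the first $x$ false nodes. Choose one with least $\operatorname{pos}(u)$, let $k$ be its level, and output a fixed r.e. index of $L_{u|(k-1)}$. If any of this is impossible, output $0$."

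Let $t$ be a text for $L_{u_i}$ with $i<\lambda$. The finitely many false nodes $u$ of the column with $\operatorname{pos}(u)\le\operatorname{pos}(u_{i+1})$ are eventually excluded. By (A), the nodes $u_1,\dots,u_i$ never qualify, the node $u_{i+1}$ qualifies from some point on, and later true nodes have larger positions. So $M'$ converges to an index of $L_{u_i}$.

(4) If $\mathcal L\in(1,n)CLIM^*$, then Theorem 4 provides an $(n,*)$-system. Lemma 10 with $\ell=n$ gives an $n$-chain $(u_0,\dots,u_n)$ whose gaps satisfy
$$g_i=|B_{u_{i+1}}|=|C_{u_{i+1}}|>r_{u_{i+1}}=\rho(u_i,u_{i+1})\qquad\text{for all }i<n.$$
This contradicts Condition (2) of Definition 5. □

By (1) and (4), for every $n\ge1$ the uniform enumerability of $n$-depth tell-tales fails to guarantee team learnability in the model of [15], whatever the team size and the number of anomalies. By (2) and (4), the numbers $r_j$ cannot be dropped for $a=*$ and $n\ge2$, although Proposition 1 shows that they can be dropped for $n=1$.

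## 6 Conclusion

We have characterized the learnability of indexed families with anomalies for every hypothesis space with uniformly decidable membership, for teams and for probabilistic machines alike. The proof combines a sequence that locks for all languages of a chain with the identity (II). That identity shows that the error of a locked hypothesis grows by exactly the number of strings removed from the target.

The characterization answers the three questions of Tabe and Zeugmann. A bounded allowance of anomalies gives an absolute learner nothing, because an unfavourable hypothesis space can use it up entirely. Hence the absolute hierarchy collapses. Enumerable depth tell-tales are too weak for computable teams, and the chain condition takes their place.

Two cases are not covered. For unrestricted grammars we have characterized single machines only, and Theorem 12 shows that teams need a different condition. Moreover, Definition 2 requires the weight to concentrate on finitely many correct hypotheses. It would be interesting to treat behaviourally correct teams with anomalies in a prescribed hypothesis space, where infinitely many correct hypotheses may occur.

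## 7 References

[1] D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* **45** (1980) 117–135.

[2] G. Baliga, J. Case and S. Jain, The synthesis of language learners, *Information and Computation* **152** (1999) 16–43.

[3] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975) 125–155.

[4] J. Case and C. Lynes, Machine inductive inference and language identification, in: *Proc. ICALP 1982*, Lecture Notes in Computer Science **140** (Springer, Berlin, 1982) 107–115.

[5] M. Charikar, C. Pabbaraju and A. Tewari, A characterization of list language identification in the limit, arXiv:2511.04103, 2025.

[6] V. Cipriani, M. Ritter and L. San Mauro, The tolerant learning hierarchy for c.e. sets, arXiv:2607.06694, 2026.

[7] E. M. Gold, Language identification in the limit, *Information and Control* **10** (1967) 447–474.

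[8] S. Jain, F. Stephan and N. Ye, Prescribed learning of indexed families, *Fundamenta Informaticae* **83** (2008) 159–175.

[9] S. Lange, G. Grieser and T. Zeugmann, Inductive inference of approximations for recursive concepts, *Theoretical Computer Science* **348** (2005) 15–40.

[10] L. Meyer, Probabilistic language learning under monotonicity constraints, *Theoretical Computer Science* **185** (1997) 81–128.

[11] A. Mehrotra, A. Saberi, G. Velegkas and C. Yi, Non-uniform language identification in the limit, arXiv:2612.23785, 2026.

[12] L. Pitt, Probabilistic inductive inference, *Journal of the ACM* **36** (1989) 383–433.

[13] J. R. Shoenfield, On degrees of unsolvability, *Annals of Mathematics* **69** (1959) 644–653.

[14] C. H. Smith, The power of pluralism for automatic program synthesis, *Journal of the ACM* **29** (1982) 1144–1165.

[15] T. Tabe and T. Zeugmann, Two variations of inductive inference of languages from positive data, Technical Report, Research Institute of Fundamental Information Science, Kyushu University, 1995; see also *RIMS Kôkyûroku* **906**.
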